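# Approximate Conditional Validity of CP² by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Plassier et al. (2025a), which states that the conditional coverage error of their CP² prediction sets is $\mathrm O_{\mathbb P}(\sqrt{n^{-1}\log n}+r_n)$. Here $n$ is the calibration size and $r_n$ bounds the total variation error of the estimated conditional distribution. The proof counts the sample points whose coverage is changed by calibration. In the absence of ties, this count is exactly the distance between a fixed integer and a binomial variable. The variance of the binomial then replaces the whole analysis of the empirical quantile. Under the original assumptions we obtain the rate $\mathrm O_{\mathbb P}(n^{-1/2}+r_n)$, and the term $n^{-1/2}$ cannot be improved.

## 1 Introduction

Split conformal prediction turns a score function and $n$ calibration points into a set $\mathcal C_\alpha(X_{n+1})$ that contains a new response $Y_{n+1}$ with probability at least $1-\alpha$ (Papadopoulos et al., 2002; Vovk et al., 2005). This probability is an average over the input. The same guarantee at every input is out of reach for informative distribution-free methods (Vovk, 2012; Lei and Wasserman, 2014), so one asks how closely it can be approached when a good model of $\mathrm P_{Y\mid X}$ is available.

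The CP² method of Plassier et al. (2025a) transforms the score so that, under the model, its conditional $(1-\alpha)$-quantile is the same number $\varphi$ at every input. Calibration then replaces $\varphi$ by an empirical quantile $Q$. The main task in proving conditional validity is to show that this replacement does little harm.

**Related work.** The original proof locates $Q$. It applies Bennett's inequality on each side, tunes a deviation level of order $\sqrt{n^{-1}\log n}$, and compares the quantiles of the true and model score distributions. Undercoverage and overcoverage are treated separately.

Later results use other assumptions or other scores. Plassier et al. (2025b) give a pointwise bound for rectified scores, with a calibration term of order $n^{-1/2}$. They require $F_x\circ F^{-1}$ to be Lipschitz, where $F_x$ and $F$ are the conditional and marginal distribution functions of the score. Laplante (2026) bounds the mean conditional coverage gap by twice the mean estimation error, for a score whose entire distribution under the model is independent of the input. The CP² score aligns only one quantile.

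The closest argument we know is that of Isaev et al. (2026, Proposition 3) for conformalized quantile regression. They use the nesting of the prediction sets to bound the $L^1$ conditional coverage error without localizing the threshold. This idea carries over to CP², since nesting gives
$$
\int|F_x(Q)-F_x(\varphi)|\,\mathrm P_X(\mathrm dx)=|F(Q)-F(\varphi)|.
$$
One must still control the unknown function $F$ at the random point $Q$. This takes a deviation inequality for the empirical distribution function, or the probability integral transform and the Beta law of an order statistic (Vovk, 2012).

We apply nesting to the $n+1$ sample points instead of the population, and that step disappears. The other ingredients are known. The comparison of $Q$ with $\varphi$ and the content of Lemma A.1 come from Plassier et al. (2025a), and the description of scores by nested sets comes from Gupta et al. (2022). Averaging over the $n+1$ points is the classical proof of marginal validity. Rank-based counts of disagreements also appear, for an online problem, in Gui et al. (2026).

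This note makes two **contributions**:

- We prove the CP² guarantees from the definitions. The calibration error is handled by the one-line identity (6) and the variance of a binomial variable. No concentration inequality or distribution of an order statistic is used; see Section 3 and Appendices A.1–A.3.
- The same proof removes the logarithm, which yields the optimal order in $n$. It also shows that one of the two original continuity assumptions can be dropped; see Appendix A.4.

## 2 The CP² framework

We recall the construction of Plassier et al. (2025a). Fix $\alpha\in(0,1)$. A training set $\mathcal T$, whose size may depend on $n$, provides an estimate $\Pi_{Y\mid X}$ of $\mathrm P_{Y\mid X}$ and a kernel $\bar\Pi_{Z\mid X}$ for drawing auxiliary variables. Given $\mathcal T$, the triples $(X_i,Y_i,Z_i)$, $1\le i\le n+1$, are i.i.d. with law $\mathrm P_{X,Y}\times\bar\Pi_{Z\mid X}$. In particular, $Y_i$ and $Z_i$ are independent given $X_i$. The last triple is the test point.

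We write $\mathbb P^{\mathcal T}$ and $\mathbb E^{\mathcal T}$ for probability and expectation given $\mathcal T$, and abbreviate
$$
w=(x,z),\qquad W_i=(X_i,Z_i),\qquad N=n+1,\qquad k=\lceil(1-\alpha)N\rceil .
$$
The method has three components.

1. A family of sets $\mathcal R_w(t)\subseteq\mathcal Y$ is indexed by $t\in\mathsf T\subseteq\mathbb R$.

   **H1.** For each $w$, the sets $\mathcal R_w(t)$ are non-decreasing in $t$, their union is $\mathcal Y$, and their intersection is $\Pi_{Y\mid X=x}$-null. Moreover, $\mathcal R_w(t)=\bigcap_{t'>t}\mathcal R_w(t')$ for every $t\in\mathsf T$.

   The index at which $y$ enters the family is $\lambda_{w,y}=\inf\{t\in\mathsf T: y\in\mathcal R_w(t)\}$.

2. Maps $f_\tau:\mathsf T\to\mathsf T$, for $\tau\in\mathsf T$, adapt this index to the input.

   **H2.** Each $f_\tau$ is increasing, and for some $\varphi\in\mathsf T$ the map $\tau\mapsto f_\tau(\varphi)$ is an increasing bijection of $\mathsf T$.

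   The model selects the parameter
   $$
   \tau_w=\inf\big\{\tau\in\mathsf T:\ \Pi_{Y\mid X=x}\big(\mathcal R_w(f_\tau(\varphi))\big)\ge1-\alpha\big\}.\tag{1}
   $$

3. The score is $V(w,y)=f_{\tau_w}^{-1}(\lambda_{w,y})$. Put $V_i=V(W_i,Y_i)$ and let $Q$ be the $k$-th smallest of $V_1,\dots,V_n,+\infty$. The prediction set is
   $$
   \mathcal C_\alpha(X_N)=\mathcal R_{W_N}\big(f_{\tau_{W_N}}(Q)\big).\tag{2}
   $$

As in the original formulation, these expressions are understood to be well defined. Thus all maps are measurable, finite infima lie in $\mathsf T$ (which is automatic for $\mathsf T=\mathbb R$ or $\mathbb R_+$), and $f_{\tau_w}$ is invertible, hence strictly increasing. Infinite values are read as $f_\tau(\pm\infty)=\pm\infty$, $\mathcal R_w(+\infty)=\mathcal Y$ and $\mathcal R_w(-\infty)=\bigcap_t\mathcal R_w(t)$.

## 3 Theoretical Guarantees

The three theorems below are numbered as in the arXiv version of Plassier et al. (2025a). The first two are included because they follow at once from the notation needed for the third, which is the main result.

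**Theorem 3.1.** *Under H1–H2, $\mathbb P(Y_N\in\mathcal C_\alpha(X_N))\ge1-\alpha$. If $V_1,\dots,V_N$ are almost surely distinct, this probability is less than $1-\alpha+1/N$.*

For the conditional statements, define
$$
\begin{aligned}
c(w)&=\mathbb P^{\mathcal T}\big(Y_N\in\mathcal C_\alpha(X_N)\mid W_N=w\big),\\
p(w)&=\mathbb P^{\mathcal T}(Q<V_N\le\varphi\mid W_N=w),\\
q(w)&=\mathbb P^{\mathcal T}(\varphi<V_N\le Q\mid W_N=w).
\end{aligned}
$$
These are defined for every $w$ by integrating over the calibration sample and over $Y_N\sim\mathrm P_{Y\mid X=x}$. The terms $p$ and $q$ are the coverage lost and gained through calibration. We use the convention $\mathrm d_{\rm TV}(\mu;\nu)=\sup_D|\mu(D)-\nu(D)|$.

**Theorem 3.2.** *Under H1–H2, every $w=(x,z)$ satisfies*
$$
c(w)\ge1-\alpha-\mathrm d_{\rm TV}(\mathrm P_{Y\mid X=x};\Pi_{Y\mid X=x})-p(w).
$$

Both results are proved in Appendix A.1. The main theorem involves the overall model error
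$$
\delta_n=\mathrm d_{\rm TV}(\mathrm P_{X,Y};\mathrm P_X\times\Pi_{Y\mid X}).
$$

**H3.** For some sequence $r_n\ge0$, we have $\mathbb P(\delta_n\le r_n)\to1$ as $n\to\infty$.

Let $(W,Y)$ be distributed as $(W_1,Y_1)$ and, given $W=(X,Z)$, draw $\hat Y$ from $\Pi_{Y\mid X}$.

**Theorem 3.3.** *Assume H1–H2, and suppose that $V(W,Y)$ and $V(W,\hat Y)$ have continuous distributions under $\mathbb P^{\mathcal T}$. Then, for every $n\ge1$,*
$$
\mathbb E^{\mathcal T}\big|c(W_{n+1})-(1-\alpha)\big|\le2\delta_n+\frac1{2\sqrt{n+1}}+\frac1{n+1}.\tag{3}
$$
*If H3 also holds, then*
$$
\Big|\mathbb P^{\mathcal T}\big(Y_{n+1}\in\mathcal C_\alpha(X_{n+1})\mid X_{n+1},Z_{n+1}\big)-1+\alpha\Big|=\mathrm O_{\mathbb P}\big(n^{-1/2}+r_n\big).\tag{4}
$$

The original theorem has the same hypotheses, with $\sqrt{n^{-1}\log n}$ in place of $n^{-1/2}$ in (4).

The proof is in Appendices A.2 and A.3, and the idea is as follows. Among the $N$ scores, the conformal rule accepts the $k$ smallest. The uncalibrated rule $V\le\varphi$ accepts the $S$ smallest, where $S$ is binomial. The two rules therefore disagree on exactly $|k-S|$ points. By symmetry, they disagree on the test point with probability $\mathbb E^{\mathcal T}|k-S|/N$.

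## 4 Conclusion

The symmetry that gives CP² its marginal validity also gives its approximate conditional validity. For the first, one counts the points accepted by the conformal rule. For the second, one counts the points on which that rule disagrees with the uncalibrated one. The value of the calibrated threshold is never estimated.

## A Proofs and Additional Results

Let $V_{(k)}$ be the $k$-th smallest of all $N$ scores, including the test score. Set
$$
A_i=\mathbf 1\{V_i\le V_{(k)}\},\qquad B_i=\mathbf 1\{V_i\le\varphi\},
$$
and let $\bar A$ and $\bar B$ be their averages over $1\le i\le N$. The uncalibrated rule has true and model coverage
$$
b(w)=\mathrm P_{Y\mid X=x}\big(V(w,\cdot)\le\varphi\big),\qquad \hat b(w)=\Pi_{Y\mid X=x}\big(V(w,\cdot)\le\varphi\big).
$$

### A.1 Proof of Theorems 3.1 and 3.2

The first lemma unwinds the definitions. It is the only place where H1 and H2 are used.

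**Lemma A.1.** *Under H1–H2, we have $A_N=\mathbf 1\{Y_N\in\mathcal C_\alpha(X_N)\}$ and, for every $w$,*
$$
\Pi_{Y\mid X=x}\big(V(w,\cdot)<\varphi\big)\le1-\alpha\le\hat b(w).\tag{5}
$$

*Proof.* If $y\in\mathcal R_w(t)$, then $\lambda_{w,y}\le t$. Conversely, if $\lambda_{w,y}\le t$, then $y\in\mathcal R_w(t')$ for all $t'>t$, so $y\in\mathcal R_w(t)$ by H1. Hence $\mathcal R_w(t)=\{y:\lambda_{w,y}\le t\}$, and the set (2) contains $Y_N$ exactly when $V_N\le Q$. The inequalities $V_N\le Q$ and $V_N\le V_{(k)}$ both say that fewer than $k$ of $V_1,\dots,V_n$ lie strictly below $V_N$. This proves the first claim.

Next, let $g(\tau)=f_\tau(\varphi)$ and $U(y)=g^{-1}(\lambda_{w,y})$, with $g^{-1}(-\infty)=-\infty$. By H2, $\mathcal R_w(f_\tau(\varphi))=\{U\le\tau\}$. So (1) defines $\tau_w$ as a $(1-\alpha)$-quantile of $U$:
$$
\Pi_{Y\mid X=x}(U<\tau_w)\le1-\alpha\le\Pi_{Y\mid X=x}(U\le\tau_w).
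$$
This is (5), because $U(y)-\tau_w$, $\lambda_{w,y}-f_{\tau_w}(\varphi)$ and $V(w,y)-\varphi$ all have the same sign. ∎

*Proof of Theorem 3.1.* By exchangeability, the coverage is $\mathbb E A_N=\mathbb E\bar A$. We have $\bar A\ge k/N$, with equality when there are no ties, and $1-\alpha\le k/N<1-\alpha+1/N$. ∎

*Proof of Theorem 3.2.* The coverage event is $\{V_N\le Q\}$, so $c=b-p+q\ge b-p$. Moreover, $b(w)\ge\hat b(w)-\mathrm d_{\rm TV}(\mathrm P_{Y\mid X=x};\Pi_{Y\mid X=x})$, and $\hat b(w)\ge1-\alpha$ by (5). ∎

### A.2 Identity for $p$ and $q$

The mean of $p(W)+q(W)$ is $\mathbb E^{\mathcal T}|A_N-B_N|$, the probability that calibration changes the decision at the test point. It can be computed exactly.

**Lemma A.2.** *We have $\mathbb E^{\mathcal T}|A_N-B_N|=\mathbb E^{\mathcal T}|\bar A-\bar B|$.*

*Proof.* The pairs $(A_i,B_i)$ are exchangeable, since $V_{(k)}$ is a symmetric function of the scores. The differences $A_i-B_i$ are all nonnegative if $V_{(k)}\ge\varphi$, and all nonpositive otherwise. Therefore
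$$
\mathbb E^{\mathcal T}|A_N-B_N|=\mathbb E^{\mathcal T}\Big[\frac1N\sum_{i=1}^N|A_i-B_i|\Big]=\mathbb E^{\mathcal T}|\bar A-\bar B|.\tag{6}
$$
∎

### A.3 Proof of Theorem 3.3

**Step 1: Model error.** By (5),
$$
0\le\hat b(W)-(1-\alpha)\le\mathbb P^{\mathcal T}\big(V(W,\hat Y)=\varphi\mid W\big).
$$
The right side has mean zero by continuity, so $\hat b(W)=1-\alpha$ almost surely. Consider the set
$$
D=\{(w,y):b(w)>\hat b(w),\ V(w,y)\le\varphi\}\cup\{(w,y):b(w)\le\hat b(w),\ V(w,y)>\varphi\}.
$$
Given $W$, the probability of $(W,Y)\in D$ exceeds that of $(W,\hat Y)\in D$ by exactly $|b(W)-\hat b(W)|$. Drawing $Z$ from a common kernel does not increase total variation, so
$$
\mathbb E^{\mathcal T}|b(W)-(1-\alpha)|=\mathbb P^{\mathcal T}\big((W,Y)\in D\big)-\mathbb P^{\mathcal T}\big((W,\hat Y)\in D\big)\le\delta_n.\tag{7}
$$
In particular, $\beta=\mathbb E^{\mathcal T}b(W)$ is within $\delta_n$ of $1-\alpha$.

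**Step 2: Calibration error.** Almost surely there are no ties, so $\bar A=k/N$. The variable $N\bar B$ is binomial with parameters $N$ and $\beta$. Since $c(W_N)-b(W_N)=\mathbb E^{\mathcal T}[A_N-B_N\mid W_N]$, Jensen's inequality and (6) give
$$
\mathbb E^{\mathcal T}|c(W_N)-b(W_N)|\le\mathbb E^{\mathcal T}\Big|\frac kN-\bar B\Big|
\le\Big|\frac kN-\beta\Big|+\sqrt{\frac{\beta(1-\beta)}N}
\le\frac1N+\delta_n+\frac1{2\sqrt N}.\tag{8}
$$

**Step 3: Combination.** Adding (7) and (8) proves (3). On the $\mathcal T$-measurable event $\{\delta_n\le r_n\}$, the right side of (3) is at most $2(n^{-1/2}+r_n)$. Markov's inequality then gives, for every $M>0$,
$$
\mathbb P\Big(|c(W_N)-(1-\alpha)|>M(n^{-1/2}+r_n)\Big)\le\mathbb P(\delta_n>r_n)+\frac2M.\tag{9}
$$
Under H3 the first term on the right tends to zero, which proves (4). ∎

### A.4 Additional results

The following remarks are not needed for the proofs above.

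**Other forms of the original theorem.** Appendix A.3 of Plassier et al. (2025a) contains two variants, and both follow from our bounds. The first is the explicit inequality
$$
\mathbb P^{\mathcal T}\big(|c(W_N)-(1-\alpha)|>\rho\big)\le\frac{2n^{-1}+\sqrt{128\,\alpha(1-\alpha)n^{-1}\log n}+4\delta_n}{\rho},\qquad\rho>0.
$$
To recover it, use $\beta(1-\beta)\le\alpha(1-\alpha)+\delta_n$ and $\sqrt{\delta_n/N}\le(\delta_n+1/N)/2$ in (8). This gives
$$
\mathbb E^{\mathcal T}|c(W_N)-(1-\alpha)|\le\frac3{2N}+\sqrt{\frac{\alpha(1-\alpha)}N}+\frac52\,\delta_n .
$$
For $n\ge2$, each term is at most its counterpart in the numerator above. For $n=1$, that numerator exceeds $1$ and so bounds the expectation trivially. Markov's inequality concludes.

The second variant is a uniform bound on sets of asymptotic probability at least $1-\epsilon$. By (9), the sets $\{w:|c(w)-(1-\alpha)|\le2\epsilon^{-1}(n^{-1/2}+r_n)\}$ have this property.

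**Conditioning on the calibration sample.** The conditional mean of $B_N$ remains $b(W_N)$ when the first $n$ triples are also given. The same proof therefore yields (3) and (4) for the coverage conditional on both $W_N$ and the calibration sample.

**Ties.** Suppose that only $V(W,\hat Y)$ is known to have a continuous distribution. Let $J$ be the countable set of atoms of $V(W,Y)$. Since $V(W,\hat Y)\notin J$ almost surely, we have $\mathbb P^{\mathcal T}(V_i\in J)\le\delta_n$. Almost surely, ties occur only at values in $J$, so
$$
0\le\bar A-\frac kN\le\frac1N\sum_{i=1}^N\mathbf 1\{V_i\in J\}.
$$
Identity (6) holds with or without ties, so the bound (8) increases by at most $\delta_n$. Hence (3) holds with $3\delta_n$ in place of $2\delta_n$, and (4) is unchanged.

**Optimality in $n$.** The term $n^{-1/2}$ in (4) is needed even for an exact model. Let $X$ be uniform on $\{0,1\}$, with no auxiliary variable. Given $X=x$, let $Y$ have density $1-\alpha$ on $[-1,0]$ and $\alpha$ on $[x,x+1]$, and write $F_x$ for its distribution function. Take
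$$
\Pi_{Y\mid X}=\mathrm P_{Y\mid X},\qquad\mathsf T=\mathbb R,\qquad\mathcal R_x(t)=(-\infty,t],\qquad f_\tau(v)=\tau+v,\qquad\varphi=0.
$$
Then $\tau_x=0$ and $V(x,y)=y$, and all the hypotheses of Theorem 3.3 hold with $r_n=0$. The difference $F_0(t)-F_1(t)$ is nonnegative everywhere and equals $\alpha t$ on $[0,1]$. Thus
$$
c(0)-c(1)=\mathbb E[F_0(Q)-F_1(Q)]\ge\alpha n^{-1/2}\,\mathbb P(n^{-1/2}<Q\le1).
$$
For $t\in[0,1]$, we have $\mathbb P(Q>t)=\mathbb P\big(\mathrm{Bin}(n,1-\alpha+\alpha t/2)<k\big)$. At $t=1$ this tends to zero by the law of large numbers. At $t=n^{-1/2}$, the central limit theorem gives the limit $\Phi\big(-\tfrac12\sqrt{\alpha/(1-\alpha)}\big)>0$, where $\Phi$ is the standard normal distribution function.

So there is $\kappa_\alpha>0$ such that $c(0)-c(1)\ge2\kappa_\alpha n^{-1/2}$ for all large $n$. It follows that $|c(X_{n+1})-(1-\alpha)|\ge\kappa_\alpha n^{-1/2}$ with probability at least $1/2$.
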